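\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\JJ}{\mathcal{J}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\err}{err}

\title{Annealing Solution Flow Models:\\ Collapse and Stability of the Population Fixed Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Solution Flow Models (SoFlow) are trained with a finite time step whose relative size $r$ is annealed. We ask whether a smaller step gives a better model when nothing else goes wrong. We assume exact expectations, an unrestricted function class, the squared loss, the linear noising schedule and no guidance. The one-step generator is then a fixed point that loses some fraction $D$ of the data variance. We show that annealing can destroy this generator. For every $r$, every finite set of smaller ratios, every integer $b\ge1$ and every $\epsilon>0$, there is a high-dimensional Gaussian mixture with $D\le r+b\sqrt r$ at ratio $r$ and $D\ge 1-2^{-b}-\epsilon$ at all the smaller ratios. We then give a step rule that excludes such behavior: draw the step in logit time from an exponential distribution with mean $h$. For every data distribution with finite variance, in every dimension, lowering $h$ to $h'$ multiplies $D$ by a factor between $h'/h$ and $2-h'/h$. For bounded data, the mean squared distance from this generator to the true solution function is at most $2D$ times the data variance. Neither bound needs a smoothness assumption.
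\end{abstract}

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Step rule & Data & Step $1/400$ & Step $1/500$\\
\midrule
$l=(1-r)t$ (SoFlow) & one Gaussian mixture & at most $19\%$ & at least $93\%$\\
$\logit l=\logit t-hE$, $E\sim\mathrm{Exp}(1)$ & any, with finite variance & $D$ & in $[0.8D,\,1.2D]$\\
\bottomrule
\end{tabular}
\caption{\textbf{Variance lost by the population one-step generator.} The rows are instances of Theorems~\ref{thm:collapse} and~\ref{thm:stable}. The ImageNet schedule of SoFlow ends at $r=1/500$.}
\label{tab:teaser}
\end{table}

\section{Introduction}

A Flow Matching model \citep{lipman,liu} generates data by integrating a velocity ODE. SoFlow \citep{soflow} learns the solution function $f(x_t,t,s)$ of that ODE, so that one evaluation gives a sample. Its solution consistency loss compares the model at time $t$ with a stop-gradient copy at time $l=t+(s-t)r$. The finite step avoids Jacobian-vector products but introduces a bias, so the ratio $r$ is annealed, from $1/10$ to $1/500$ on ImageNet.

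Such schedules are usually explained as a trade-off: small steps are harder to optimize, but they define a better target. The second half of this explanation rests on error bounds that decrease with the step. These bounds contain smoothness constants, and they do not compare the targets at two given step sizes. We therefore ask: \emph{if training reaches its population fixed point at every stage, can lowering $r$ make the generator worse, and by how much?}

We answer this for the squared loss and the linear schedule, without guidance. The generator can become much worse. When $r$ is small, an arbitrarily slight decrease can turn a nearly perfect generator into a nearly constant one, and it can stay so for the rest of the schedule (Theorem~\ref{thm:collapse}). The data in this example hide an error-correcting code. The coarser grid jumps over its decoding threshold, while each finer grid stops short of it and forgets part of the seed.

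A change in how $l$ is drawn rules this out for all data with finite variance. If $\logit t-\logit l$ is exponentially distributed, then the relative change in the lost variance is at most the relative decrease in the mean step (Theorem~\ref{thm:stable}). In particular, no amount of annealing can more than double it. Table~\ref{tab:teaser} contrasts the two rules. All our results concern population fixed points, and we report no experiments.

\section{Related Work}

\paragraph{Step Schedules in Consistency Training.}
Shrinking the step during training goes back to \citet{cm} and was refined by \citet{ict} and \citet{ect}. The ``curse of consistency'' in the last of these papers is the closest earlier warning about small steps. It comes from accumulated optimization errors, which are zero in our setting. \citet{ayf} show that more \emph{sampling} steps can hurt an imperfect consistency model, and \citet{vouitsis} observe that better ODE solving need not give better samples in distillation.

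\paragraph{Theory of the Training Target.}
\citet{sct} view consistency training as temporal-difference learning, which leads to the fixed-point equation we use. The Markov chain behind it is DDIM \citep{ddim} with exact posterior sampling, as in \citet{debortoli}. \citet{li} bound the Wasserstein error of sequential consistency training under a Lipschitz assumption. \citet{soflow} bound the one-step error by $e_{\max}+Hr$, where $e_{\max}$ bounds a residual formed with the marginal velocity and $H$ controls second derivatives of the model. \citet{shen} and \citet{nath} study stationarity and convergence of stop-gradient flow map objectives in continuous time. We know of no earlier comparison between the fixed points at two finite step sizes.

\paragraph{Tools.}
Our counterexample uses the two sides of random coding: decoding below capacity \citep{shannon} and resolvability above it \citep{hanverdu}. The resulting threshold in Gaussian estimation is known \citep{merhav}, and our use of Jensen's inequality for a posterior decoder follows \citet{yassaee}. Our stability proof uses the Mehler semigroup \citep{bgl}. Following a moving subspace by projections is familiar from adiabatic theory \citep{kato}, where Poisson timing has also been used \citep{cunningham}.

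\section{Preliminary: Solution Consistency Training}
\label{sec:prelim}

Let $X\sim\mu$ be a data point in $\R^d$ with $\sigma^2=\Var X=\E|X-\E X|^2\in(0,\infty)$. Let $Z\sim\mathcal N(0,I_d)$ be independent of $X$, and put $x_t=(1-t)X+tZ$. For this schedule the input $x_t+(Z-X)(l-t)$ of SoFlow's target equals $x_l$. One-step generation uses only the slice $s=0$, where the loss is
\[
\E\,\big|f_\theta(x_t,t,0)-f_{\theta^-}(x_l,l,0)\big|^2
\]
times a positive weight depending on $t$. Here $\theta^-$ denotes stopped gradients. This is SoFlow's loss with exponent $p=0$, and without guidance, velocity mixing or numerical clamping. The Flow Matching loss acts on the diagonal $s=t$, so it does not affect this slice of an unrestricted model.

An unrestricted model is stationary when it is the regression function of its own target. Together with the boundary condition, this reads
\begin{equation}
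\label{eq:fixed}
f(x_t,t,0)=\E\big[f(x_l,l,0)\mid x_t\big]\quad(0<t<1),\qquad f(x_t,t,0)\to X\ \text{ in $L^2$ as } t\to0 .
\end{equation}
We consider two ways to choose $l$:
\begin{align*}
\text{ratio rule (SoFlow):}&\qquad l=(1-r)t, && r\in(0,1);\\
\text{exponential rule:}&\qquad \logit l=\logit t-hE, && h>0 .
\end{align*}
In the second rule $E\sim\mathrm{Exp}(1)$ is drawn afresh, the loss weight does not depend on it, and (\ref{eq:fixed}) averages over it. For small $t$ and $h$ this is approximately the ratio rule with a random ratio of mean $h$.

\section{Annealing Solution Flow Models}

\subsection{Formulations}

Write $\tau=(1-t)/t$ and $Y_\tau=x_t/t=Z+\tau X$. Let $\HH$ be the Hilbert space of square-integrable $\R^d$-valued functions of $(X,Z)$, with inner product $\langle\xi,\zeta\rangle=\E\,\xi\cdot\zeta$ and norm $\|\cdot\|$. Let $\HH_0$ be the subspace of functions of $Z$, and let $\Pi_\tau=\E[\,\cdot\mid Y_\tau]$, an orthogonal projection on $\HH$. With $g_\tau=f(x_t,t,0)$, equation (\ref{eq:fixed}) becomes
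\begin{equation}
\label{eq:proj}
g_\tau=\Pi_\tau\,g_{(\tau+r)/(1-r)}\qquad\text{or}\qquad g_\tau=\Pi_\tau\int_0^\infty e^{-v}g_{\tau e^{hv}}\,dv,
\end{equation}
with $g_\tau\to X$ as $\tau\to\infty$. Appendix~\ref{app:exist} proves that these problems are well posed.

\begin{proposition}
\label{prop:exist}
For either rule, (\ref{eq:proj}) has exactly one continuous solution $g:(0,\infty)\to\HH$ with $g_\infty=X$. As $\tau\to0$, that is $t\to1$, it converges in $\HH$ to some $f\in\HH_0$. Moreover $\E\Phi(f)\le\E\Phi(X)$ for every convex $\Phi:\R^d\to\R$.
\end{proposition}

This limit is the \emph{population one-step generator}. We denote it by $f_r$ for the ratio rule and by $\hat f_h$ for the exponential rule. It has the same mean as the data, and the fraction of variance that it loses is
\[
D(f)=1-\frac{\Var f}{\sigma^2}=\frac{\|X\|^2-\|f\|^2}{\sigma^2}\in[0,1].
\]
This number controls the Wasserstein error from both sides:
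\begin{equation}
\label{eq:w2}
1-\sqrt{1-D(f)}\ \le\ W_2(\mathrm{law}(f),\mu)/\sigma\ \le\ \sqrt{D(f)} .
\end{equation}
The lower bound is the triangle inequality through the point mass at $\E X$. For the upper bound, the theorem of \citet{strassen} turns the convex inequalities into a coupling with $\E[X\mid f]=f$, whose cost is $\sigma^2D(f)$.

\subsection{Collapse under the Ratio Rule}
\label{sec:collapse}

\begin{theorem}
\label{thm:collapse}
Let $r\in(0,1)$, let $\mathcal R\subset(0,r)$ be finite, let $b\ge1$ be an integer, and let $\epsilon>0$. There are a dimension $d$ and a finite mixture $\mu$ of degenerate Gaussians on $\R^d$ such that
\[
D(f_r)\le 1-(1-r)(1-\sqrt r)^b\le r+b\sqrt r,
\qquad
D(f_{r'})\ge 1-2^{-b}-\epsilon\quad\text{for all } r'\in\mathcal R .
\]
\end{theorem}

The set $\mathcal R$ may contain every later value of a training schedule, however close to $r$. It may also contain $1-\sqrt{1-r}$, whose time grid refines that of $r$. Table~\ref{tab:teaser} uses $r=1/400$ and $b=4$. With $b=\lceil\log_2(1/r)\rceil$ and $\epsilon=r$, inequality (\ref{eq:w2}) shows that annealing raises the Wasserstein error from $o(\sigma)$ to $(1-o(1))\sigma$ as $r\to0$. A constant generator that outputs the mean has error $\sigma$.

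We describe the construction here and prove the theorem in Appendix~\ref{app:collapse}.

\paragraph{The Resampling Chain.}
Starting from $t=1$, the ratio rule visits $\tau_i=(1-r)^{-i}-1$. Set $U_0=Z$. Given $U_i$, draw $X_i$ from the law of $X$ conditioned on $Y_{\tau_i}=U_i$, and let
\[
U_{i+1}=U_i+(\tau_{i+1}-\tau_i)X_i .
\]
We call this the $\mu$-chain. By induction, $(X_i,U_i,U_{i+1})$ has the law of $(X,Y_{\tau_i},Y_{\tau_{i+1}})$. For $i\ge1$ the increments of $U_i/\tau_i$ therefore have $L^2$ norm $\sqrt d\,(1/\tau_i-1/\tau_{i+1})$. Hence $U_i/\tau_i$ converges in $L^2$ to some $X_\infty\sim\mu$. Iterating (\ref{eq:proj}) gives
\begin{equation}
\label{eq:chain}
f_r=\E[X_\infty\mid U_0].
\end{equation}
The chain is an exact sampler at every ratio. The generator keeps the part of its output that can be predicted from the seed.

\paragraph{Key and Payload.}
A \emph{block} is a vector $B=(aW,G)$ with $a>0$. The key $W$ is uniform on $\{\pm1\}^b$. The payload $G$ has one slot in $\R^n$ for each of the $2^b$ keys. Slot $W$ is drawn from $\mathcal N(0,\eta^2I_n)$ with $\eta=n^{-1/3}$, and the other slots are zero. Since $n\eta^2\to\infty$, the payload carries almost all the variance. Since $n\eta^4\to0$, it is invisible while the chain decides the key. Two runs that choose different keys end with orthogonal payloads.

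\paragraph{Mask.}
A data point consists of $k$ independent blocks, with a mask added to their key coordinates. The mask is drawn uniformly from a fixed codebook in $\R^{kb}$, independently of the blocks. Its entries are large, and it becomes decodable at a threshold $\tau^*$ just below $r/(1-r)$. At ratio $r$, the mask drawn in the first step is decodable at once. It is never redrawn, and subtracting it leaves the seed intact. At a smaller ratio, the chain redraws the mask at a positive time before $\tau^*$. This erases the seed on the key coordinates, so the generator averages over all $2^b$ slots.

\subsection{Stability under the Exponential Rule}
\label{sec:stable}

\begin{theorem}
\label{thm:stable}
For every data distribution with variance $\sigma^2\in(0,\infty)$ and all $h,h'>0$,
\begin{equation}
\label{eq:main}
D(\hat f_{h'})+\frac{\|\hat f_{h'}-\hat f_h\|^2}{\sigma^2}\ \le\ \Big(1+\Big|1-\frac{h'}{h}\Big|\Big)D(\hat f_h).
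\end{equation}
In particular, for $h'\le h$,
\[
\frac{h'}{h}\,D(\hat f_h)\ \le\ D(\hat f_{h'})\ \le\ \Big(2-\frac{h'}{h}\Big)D(\hat f_h).
\]
\end{theorem}

\paragraph{A Linear Equation for the Mean Target.}
Put $\lambda=1/h$, $u=\log\tau$, $P_u=\Pi_{e^u}$ and $Q_u=I-P_u$. The target averaged over the step is $\phi_u=\int_0^\infty\lambda e^{-\lambda v}g_{e^{u+v}}\,dv$, and (\ref{eq:proj}) says that $g_{e^u}=P_u\phi_u$. Differentiating gives
\begin{equation}
\label{eq:back}
\dot\phi_u=\lambda Q_u\phi_u,\qquad \phi_{+\infty}=X,\qquad\phi_{-\infty}=\hat f_h .
\end{equation}
We also need the adjoint equation
\begin{equation}
\label{eq:forw}
\dot\psi_u=-\lambda Q_u\psi_u,\qquad\psi_{-\infty}=\varphi ,
\end{equation}
which has a bounded solution for every $\varphi\in\HH_0$ (Appendix~\ref{app:exist}).

\paragraph{Resampling the Noise.}
Let $T_\delta$ be the Mehler semigroup in the noise variable:
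\[
T_\delta\xi(x,z)=\E\,\xi\big(x,\ e^{-\delta}z+\sqrt{1-e^{-2\delta}}\,Z'\big),\qquad Z'\sim\mathcal N(0,I_d).
\]
It is self-adjoint and strongly continuous on $\HH$, with $0\le T_\delta\le I$ and $T_\delta X=X$. Since $e^{-\delta}z+e^ux=e^{-\delta}(z+e^{u+\delta}x)$, it sends $F(Y_{e^u})$ to $(T_\delta F)(Y_{e^{u+\delta}})$. Therefore
\begin{equation}
\label{eq:shift}
Q_{u+\delta}\,T_\delta\,P_u=0 .
\end{equation}
This identity takes the place of smoothness assumptions.

\begin{lemma}
\label{lem:energy}
Let $c\ne0$ and let $\chi$ be a bounded solution of $\dot\chi_u=cQ_u\chi_u$ on $\R$. Define
\[
\JJ(\chi)=\int_\R\|Q_u\chi_u\|^2du,\qquad N_\delta(u)=\langle\chi_u,(I-T_\delta)\chi_u\rangle\ge0 .
\]
Then $\JJ(\chi)<\infty$, the limits $N_\delta(\pm\infty)$ exist, and:
\begin{enumerate}
\item[(i)] if $c>0$ and $\chi_{+\infty}=X$, then $N_\delta(-\infty)\le2c^2\delta\,\JJ(\chi)$ for all $\delta>0$;
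\item[(ii)] if $c<0$, then $\liminf_{\delta\to0}N_\delta(-\infty)/\delta\ge2c^2\JJ(\chi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $e_u=Q_u\chi_u$. Since $\frac{d}{du}\|\chi_u\|^2=2c\|e_u\|^2$ and $\chi$ is bounded, $\JJ=\JJ(\chi)$ is finite. We have $\dot N_\delta=2c\|e_u\|^2-2c\langle e_u,T_\delta\chi_u\rangle$. Substitute
\[
\chi_u=P_{u-\delta}\chi_{u-\delta}+e_{u-\delta}+c\int_0^\delta e_{u-v}\,dv .
\]
The first term contributes nothing, by (\ref{eq:shift}). The others are integrable over $u\in\R$, by the Cauchy--Schwarz inequality. With $K_\delta(v)=\int_\R\langle e_u,T_\delta e_{u-v}\rangle\,du$, we obtain
\[
N_\delta(-\infty)=N_\delta(+\infty)-2c\big(\JJ-K_\delta(\delta)\big)+2c^2\int_0^\delta K_\delta(v)\,dv,
\qquad |K_\delta(v)|\le\JJ .
\]
In case (i) the first term is zero and the second is nonpositive. In case (ii) both are nonnegative, and $K_\delta(v)\to\JJ$ uniformly over $v\in[0,\delta]$ as $\delta\to0$. The last fact follows from the strong continuity of $T_\delta$ and of translations on $L^2(\R;\HH)$.
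\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Let $\phi$ and $\phi'$ solve (\ref{eq:back}) with rates $\lambda=1/h$ and $\lambda'=1/h'$. Let $\psi$ solve (\ref{eq:forw}) with rate $\lambda'$ and $\varphi=\hat f_h$. Integrating $\frac d{du}\|\phi_u\|^2$ gives
\[
2\lambda\JJ(\phi)=\sigma^2D(\hat f_h).
\]
Both $\phi$ and $\psi$ tend to $\hat f_h$ at $-\infty$, so they have the same $N_\delta(-\infty)$. The two parts of Lemma~\ref{lem:energy} then give
\[
\lambda'^2\JJ(\psi)\le\lambda^2\JJ(\phi).
\]
Next, $\frac{d}{du}\langle\psi_u,\phi_u-\phi'_u\rangle=(\lambda-\lambda')\langle Q_u\psi_u,Q_u\phi_u\rangle$, and $\phi_u-\phi'_u\to0$ at $+\infty$. Integrating over $\R$,
\[
\big|\langle\hat f_h,\hat f_{h'}-\hat f_h\rangle\big|
\le|\lambda-\lambda'|\sqrt{\JJ(\psi)\JJ(\phi)}
\le\frac12\Big|1-\frac{h'}h\Big|\,\sigma^2D(\hat f_h).
\]
Inequality (\ref{eq:main}) now follows from the identity
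\[
\sigma^2D(\hat f_{h'})+\|\hat f_{h'}-\hat f_h\|^2=\sigma^2D(\hat f_h)-2\langle\hat f_h,\hat f_{h'}-\hat f_h\rangle .
\]
For $h'\le h$, the upper bound on $D(\hat f_{h'})$ is immediate. The lower bound is (\ref{eq:main}) with $h$ and $h'$ exchanged.
\end{proof}

\paragraph{Distance to the Solution Function.}
Letting $h'\to0$ in (\ref{eq:main}) compares the generator with the ODE, seed by seed. Unlike the bound $e_{\max}+Hr$ of \citet{soflow}, the result contains no derivative of the model, although it applies only at the exact fixed point. The proof is in Appendix~\ref{app:ode}.

\begin{corollary}
\label{cor:ode}
Suppose that $\mu$ has bounded support. Let $f^*\in\HH_0$ be the endpoint at $t=0$ of the velocity ODE started from $Z$ at $t=1$. Then $\hat f_h\to f^*$ in $\HH$ as $h\to0$, and $\|\hat f_h-f^*\|^2\le2\sigma^2D(\hat f_h)$ for every $h>0$.
\end{corollary}

\section{Conclusion}

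Under SoFlow's ratio rule with the squared loss, a smaller step can define a far worse population target. With exponential steps in logit time, annealing can at most double the lost variance, for any data with finite variance. The counterexample uses high dimension and widely separated scales, and we do not claim that it occurs on natural images. Theorem~\ref{thm:stable} compares the exponential rule with itself, so it does not say which rule is better on a given dataset. We leave open whether the factor two is optimal, whether deterministic logit steps suffice, and how adaptive weighting changes the picture.

\appendix
\section*{\LARGE Appendix}

\section{Existence of the Population Generators}
\label{app:exist}

We prove Proposition~\ref{prop:exist} and construct the solution of (\ref{eq:forw}). With $\gamma$ the standard Gaussian density, Bayes' formula gives
\[
\Pi_\tau\xi(x,z)=\frac{\int\xi(x',z+\tau(x-x'))\,\gamma(z+\tau(x-x'))\,\mu(dx')}{\int\gamma(z+\tau(x-x'))\,\mu(dx')} .
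\]
By dominated convergence for bounded continuous $\xi$, and then by density, $\tau\mapsto\Pi_\tau$ is strongly continuous on $[0,\infty)$. Let $\mathcal K$ be the set of $\xi\in\HH$ with $\E\Phi(\xi)\le\E\Phi(X)$ for all convex $\Phi$. It is closed and convex, contains $X$, and is preserved by each $\Pi_\tau$. Finally, $\zeta_\tau=X+Z/\tau$ lies in the range of $\Pi_\tau$.

\paragraph{Ratio Rule.}
Let $\tau_0=\tau\ge0$ and $\tau_{i+1}=(\tau_i+r)/(1-r)$. For $i\ge1$, consecutive terms of the sequence $\Pi_{\tau_0}\cdots\Pi_{\tau_i}\zeta_{\tau_i}$ differ in norm by at most $\sqrt d\,(1/\tau_i-1/\tau_{i+1})$. The sequence therefore converges, uniformly in $\tau\ge0$, to a continuous solution $g_\tau$ with $\|g_\tau-\zeta_\tau\|\le\sqrt d/\tau$. We have $g_0\in\HH_0$. Also $g_0=\lim_i\Pi_{\tau_0}\cdots\Pi_{\tau_i}X$ with $\tau_0=0$, so $g_0\in\mathcal K$. Any other solution $\tilde g$ satisfies $\|g_\tau-\tilde g_\tau\|\le\|g_{\tau_i}-\tilde g_{\tau_i}\|\to0$.

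\paragraph{Exponential Rule.}
As in Section~\ref{sec:stable}, solutions of (\ref{eq:proj}) correspond through $g_{e^u}=P_u\phi_u$ to solutions of $\dot\phi_u=\lambda Q_u\phi_u$ with $\phi_{+\infty}=X$. The difference of two such solutions has nondecreasing norm and tends to zero, which gives uniqueness.

For $u\le v$, let $\Lambda(u,v)$ be the propagator of this linear equation from $v$ down to $u$. Its series expansion is $\Lambda(u,v)=\E[P_{u_1}\cdots P_{u_N}]$, where $u_1<\dots<u_N$ are the points of a rate-$\lambda$ Poisson process in $(u,v)$. So it is a contraction that preserves $\mathcal K$. Since $Q_v\zeta_{e^v}=0$,
\[
\partial_v\big[\Lambda(u,v)\zeta_{e^v}\big]=-e^{-v}\Lambda(u,v)Z .
\]
Hence $\phi_u=\lim_{v\to\infty}\Lambda(u,v)X$ exists, lies in $\mathcal K$, solves the equation, and satisfies
\begin{equation}
\label{eq:tail}
\|\phi_u-X\|\le2\sqrt d\,e^{-u}.
\end{equation}

If $\varphi\in\HH_0$ is $L$-Lipschitz, then $\|Q_u\varphi\|\le\|\varphi(Z)-\varphi(Y_{e^u})\|\le Le^u\|X\|$. Because $\partial_u\Lambda(u,v)^*\varphi=\lambda\Lambda(u,v)^*Q_u\varphi$, the limit $\psi_v=\lim_{u\to-\infty}\Lambda(u,v)^*\varphi$ exists and solves (\ref{eq:forw}). By density and contraction this extends to all $\varphi\in\HH_0$. The pairing $\langle\psi_u,\phi_u\rangle$ is constant, so $\langle\varphi,\phi_u\rangle$ converges as $u\to-\infty$ for every $\varphi\in\HH_0$.

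It remains to prove that $\phi_u$ converges in norm. We may use Lemma~\ref{lem:energy}, whose proof does not assume this. Choose $u_n\to-\infty$ with $Q_{u_n}\phi_{u_n}\to0$, and write $P_{u_n}\phi_{u_n}=F_n(Y_{e^{u_n}})\in\mathcal K$. We approximate this vector in three steps.
\begin{enumerate}
\item Apply $T_\delta$. Since $\|(I-T_\delta)\phi_u\|^2\le N_\delta(u)$, Lemma~\ref{lem:energy}(i) bounds the upper limit of the squared error by $2\lambda^2\delta\JJ(\phi)$.
\item Replace $F_n$ by its projection $\bar F_n$ onto the ball of radius $M$. The squared error is at most $\E(|X|-M)_+^2$, by the definition of $\mathcal K$.
\item Replace $(T_\delta\bar F_n)(Y_{e^{u_n+\delta}})$ by $(T_\delta\bar F_n)(Z)$. For fixed $\delta$ and $M$, the functions $T_\delta\bar F_n$ are uniformly bounded and uniformly Lipschitz. So the error tends to zero, and these functions form a precompact subset of $\HH_0$.
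\end{enumerate}
As $\delta$ and $M$ are arbitrary, a subsequence of $\phi_{u_n}$ converges to some $f\in\HH_0$. The norm $\|\phi_u\|$ is monotone, so it tends to $\|f\|$. The pairing $\langle f,\phi_u\rangle$ converges, so it tends to $\|f\|^2$. Thus $\phi_u\to f\in\mathcal K$, and $P_u\phi_u\to f$ by strong continuity. \qed

\section{Proof of the Collapse Theorem}
\label{app:collapse}

We may assume that $\mathcal R$ is nonempty. Each ratio $\varrho\in\{r\}\cup\mathcal R$ has its own grid $\tau_i=(1-\varrho)^{-i}-1$. Fix a number $\tau^*$, lying on none of these grids, with
\[
\max_{r'\in\mathcal R}\frac{r'}{1-r'}<\tau^*<\frac r{1-r}.
\]
Let $j=j(\varrho)$ be the last index with $\tau_j<\tau^*$. Then $j(r)=0$, and $j(r')\ge1$ for $r'\in\mathcal R$. We choose the key amplitude $a$, the mask amplitude $A$, the slot size $n$ and the number of blocks $k$, in this order. Below, $I(\cdot\,;\cdot)$ denotes mutual information.

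\paragraph{Freezing a Mixture Label.}
Suppose that the data law is a finite mixture of laws $\nu_\ell$, and draw the label $\ell_i$ together with $X_i$ at each step. Let $\err(\tau)$ be the probability that a posterior draw of the label given $Y_\tau$ differs from the true label. The pair $(\ell_i,U_{i+1})$ has the law of the true label and $Y_{\tau_{i+1}}$. Therefore $\PP(\ell_{i+1}\ne\ell_i)=\err(\tau_{i+1})$.

Define the chain \emph{frozen at $J$} as the $\nu_{\ell_J}$-chain started from $U_J$. Its endpoint also has the data law. We couple it to the original chain by using the same $X_i$ until the label first changes. The label never changes after $J$, and the two chains agree forever, except with probability at most
\begin{equation}
\label{eq:freeze}
\textstyle\sum_{i>J}\err(\tau_i).
\end{equation}
We also use two immediate facts. The chain of a product law consists of independent chains. Translating the data by $c$ translates $U_i$ by $\tau_ic$.

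When the label is the key $W$, a posterior draw errs at most twice as often as the signs of the key coordinates do. Thus $\err(\tau)\le b\,e^{-a^2\tau^2/2}$, with or without the payload. In this case (\ref{eq:freeze}) is at most some $\delta_J$ that does not depend on $n$ and tends to zero as $J\to\infty$. In particular, the drawn keys $W_i$ are eventually equal to the key $W_\infty$ of the endpoint.

\subsection{One Bit}

\begin{lemma}
\label{lem:bit}
Consider the chain at ratio $r$ for the uniform law on $\{\pm a\}$. If $a$ is small enough, two conditionally independent runs from the same seed end at different points with probability at most $\sqrt r$.
\end{lemma}

\begin{proof}
Fix $\theta>r/(1-r)$ with $0.8\sqrt{\theta/(1+\theta)}<\sqrt r$. There is $i_0$ such that $\tau_{i+1}-\tau_i\le\theta\tau_i$ for $i\ge i_0$. At such a step, put $\kappa=a\tau_i$ and $\omega=a(\tau_{i+1}-\tau_i)\le\theta\kappa$. The chain moves from $y$ to $y\pm\omega$ with probabilities $e^{\pm\kappa y}/(2\cosh\kappa y)$.

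We claim that $H(y)=\exp(-y_+^2/\theta)$ does not increase in expectation. This is clear for $y\le0$. For $y\ge\omega$,
\[
\frac{\E H(y\pm\omega)}{H(y)}=e^{-\omega^2/\theta}\,\frac{\cosh((\kappa-2\omega/\theta)y)}{\cosh\kappa y}\le1 .
\]
For $0<y<\omega$, put $v=y^2/\theta\le\kappa y$. The downward move has probability at most $1/(1+e^{2v})$, and $H(y+\omega)\le e^{-4v}$. Hence
\[
\E H(y\pm\omega)\le\frac{1+e^{2v}e^{-4v}}{1+e^{2v}}=e^{-2v}\le H(y).
\]
So $(H(U_i))_{i\ge i_0}$ is a supermartingale, and it is eventually $1$ if the endpoint is $-a$.

Let $p(z)$ be the probability that the endpoint and the seed $z$ have different signs. Since $|U_{i_0}-z|\le a\tau_{i_0}$, symmetry gives $\limsup_{a\to0}p(z)\le e^{-z^2/\theta}$. Given the seed, the two runs differ with probability $2p(1-p)\le0.8\sqrt p$. Finally, $\E e^{-Z^2/(2\theta)}=\sqrt{\theta/(1+\theta)}$, and the reverse Fatou lemma completes the proof.
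\end{proof}

\subsection{One Block}

Fix $a$ as in Lemma~\ref{lem:bit}, and let $\nu$ be the law of a block $B=(aW,G)$. Let $C\sim\mathcal N(0,A^2I_b)$ be an independent mask, which we extend by zero on the payload coordinates.

For a ratio $\varrho$, consider the following experiment. Observe $Y=Z+\tau_j(B+C)$, and draw $C'$ from the posterior of $C$ given $Y$. Set
\[
S=Y-\tau_jC,\qquad S'=Y-\tau_jC' .
\]
Both have the law of $Z+\tau_jB$. Run conditionally independent $\nu$-chains from $S$ and $S'$, starting at index $j$, and define
\[
\Gamma(\varrho)=\frac{\E\,G_\infty\cdot G'_\infty}{n\eta^2}.
\]

\begin{lemma}
\label{lem:block}
If $A$ is large enough, then
\[
\liminf_{n\to\infty}\Gamma(r)\ge\Big(1-\frac r{2-r}\Big)(1-\sqrt r)^b,
\qquad
\limsup_{n\to\infty}\Gamma(r')\le2^{-b}+\frac\epsilon2\quad(r'\in\mathcal R).
\]
\end{lemma}

\begin{proof}
\emph{The payload does not affect the key.} Split $Z+\tau B$ into its key part $V_{\rm key}$ and its payload part $V_{\rm pay}$, which are independent given $W$. Comparing $V_{\rm pay}$ with a standard Gaussian in relative entropy gives
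\begin{equation}
\label{eq:invisible}
I(W;V_{\rm pay}\mid V_{\rm key})\le I(W;V_{\rm pay})\le\tfrac n2\big(\tau^2\eta^2-\log(1+\tau^2\eta^2)\big)\le\tfrac14n\eta^4\tau^4 .
\end{equation}
This tends to zero for fixed $\tau$. By Pinsker's inequality, ignoring the payload changes the posterior of $W$ by $o(1)$ in expected total variation. For fixed $J$, we can therefore couple the keys drawn up to index $J$ with those of the chain for $aW$ alone, started from $S_{\rm key}$, with failure probability $o(1)$. After $J$, each of these two chains keeps its key except with probability $\delta_J$. Do the same for the second run, and let $\bar W,\bar W'$ be the final keys of the two key-only chains. Letting $n\to\infty$ and then $J\to\infty$ shows that
\[
\PP(W_\infty=W'_\infty)=\PP(\bar W=\bar W')+o(1).
\]

\emph{The smaller ratios.} Payloads with different keys are orthogonal, and $|G_\infty|^2/(n\eta^2)\to1$ in $L^1$. Hence $\Gamma(r')\le\PP(\bar W=\bar W')+o(1)$. The two parts of $Y$ are $S_{\rm key}+\tau_jC$ and $S_{\rm pay}$, which are independent given $S_{\rm key}$. By data processing, the Gaussian channel bound and (\ref{eq:invisible}),
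\[
I(S_{\rm key};S'_{\rm key})\le I(S_{\rm key};Y)\le\frac{b(1+a^2\tau_j^2)}{2A^2\tau_j^2}+\tfrac14n\eta^4\tau_j^4 .
\]
Here $\tau_j>0$. If $S_{\rm key}$ and $S'_{\rm key}$ were independent, $\bar W$ and $\bar W'$ would be independent and uniform. Pinsker's inequality now gives the second claim for large $A$.

\emph{The ratio $r$.} Here $j=0$ and $S=S'=Z$. The $b$ bits of a key-only chain evolve independently, so $\PP(\bar W=\bar W')\ge(1-\sqrt r)^b$ by Lemma~\ref{lem:bit}.

Freeze the key of each run at $J$. This changes $\Gamma(r)$ by $O(\sqrt{\delta_J})$, uniformly in $n$, because $|G_\infty|^2/(n\eta^2)$ is bounded in $L^2$. In a frozen run, slot $W_J$ follows the chain of $\mathcal N(0,\eta^2I_n)$. With $\vartheta_i=\arctan(\eta\tau_i)$, consecutive states of that Gaussian chain have coordinatewise correlation $\cos(\vartheta_{i+1}-\vartheta_i)$. Given $U_J$ and $W_J$, the mean of its endpoint is therefore slot $W_J$ of $U_J$, multiplied by
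\[
\frac{c_J\,\eta}{\sqrt{1+\eta^2\tau_J^2}},\qquad c_J=\prod_{i\ge J}\cos(\vartheta_{i+1}-\vartheta_i).
\]
The payload part of $U_J$ is within $\tau_J\eta\sqrt n=o(\sqrt n)$ of the seed in $L^2$. So in each slot the inner product of $U_J$ and $U'_J$, divided by $n$, tends to $1$ in $L^1$. It follows that
\[
\Gamma(r)\ge c_J^2\,\PP(W_J=W'_J)-O(\sqrt{\delta_J})-o(1).
\]
Finally, a direct computation gives
\[
\sin^2(\vartheta_{i+1}-\vartheta_i)=\frac{\tau_{i+1}-\tau_i}{\tau_{i+1}+\tau_i}\big(\cos^2\vartheta_i-\cos^2\vartheta_{i+1}\big).
\]
Summing over $i\ge J$ yields $1-c_J^2\le\sup_{i\ge J}\frac{\tau_{i+1}-\tau_i}{\tau_{i+1}+\tau_i}$, which tends to $r/(2-r)$ as $J\to\infty$. Let $n\to\infty$ and then $J\to\infty$.
\end{proof}

\subsection{The Code}

Fix $A$ as in Lemma~\ref{lem:block}, and fix $n$. For one block, let $\mathcal I(\tau)=I(C;Z+\tau(B+C))$, which is finite. This function is strictly increasing. Indeed, the observation at a smaller $\tau$ can be produced from the one at a larger $\tau$ by scaling and adding Gaussian noise. If no information were lost, the two posteriors of $C$ would agree almost surely. The two observations have a positive joint density, so these posteriors would be constant, which is false.

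Put $R=\mathcal I(\tau^*)$ and $M=\lceil e^{kR}\rceil$. Draw codewords $c_1,\dots,c_M$ independently from $\mathcal N(0,A^2I_{kb})$. Given this codebook, let $\mu$ be the law of $k$ independent blocks plus a uniformly chosen codeword. For a ratio $\varrho$, run the $\mu$-chain up to index $j$, and then continue it twice, independently. Let $G_\infty,G'_\infty$ now collect the payloads of all $k$ blocks. With the codebook held fixed, define
\[
\Gamma_k(\varrho)=\frac{\E\,G_\infty\cdot G'_\infty}{kn\eta^2}=\frac{\E\,\big|\E[G_\infty\mid U_j]\big|^2}{kn\eta^2}.
\]

\begin{lemma}
\label{lem:code}
For each $\varrho\in\{r\}\cup\mathcal R$, we have $\Gamma_k(\varrho)\to\Gamma(\varrho)$ in probability over the codebook as $k\to\infty$.
\end{lemma}

\begin{proof}
In this proof, probabilities also average over the codebook. Call the model with $k$ independent Gaussian masks the \emph{product model}, and let $L(c,y)=p(y\mid c)/p(y)$ be its likelihood ratio at time $\tau$. By symmetry, assume that the true codeword is $c_1$. Let $Y$ be the observation and $L_m=L(c_m,Y)$. The posterior of the label is proportional to $L_m$. The pair $(c_1,Y)$ has its product-model law, so $k^{-1}\log L_1\to\mathcal I(\tau)$ in probability. Given this pair, the other codewords are independent Gaussians, and each of their $L_m$ has mean one.

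\emph{After the threshold.} The last fact gives $\err(\tau)\le\E\min(1,M/L_1)$, which tends to zero for each $\tau>\tau^*$. It also gives $\err(\tau)\le\sqrt M\,\beta^k$, where
\[
\beta=\E_C\int\sqrt{p(y)\,p(y\mid C)}\,dy
\]
is computed for one block. By the Cauchy--Schwarz inequality, $\beta$ can only grow if we keep just the first key coordinate. That coordinate has density at most $1/(\sqrt{2\pi}A\tau)$. Given $C$, it is an equal mixture of two unit Gaussians. Hence $\beta\le2(A\tau)^{-1/2}$. For large $\tau$ we obtain $\err(\tau)=O(\tau^{-1/2})$ uniformly in $k$, which is summable along the grid. By dominated convergence, $\sum_{i>j}\err(\tau_i)\to0$. So both runs agree, with probability $1-o(1)$, with their versions whose codeword is frozen at $j$.

\emph{Before the threshold.} Take $\tau=\tau_j$. The state $U_j$ and the codewords drawn by the two runs at step $j$ have the joint law of $(Y,c_1,c')$, where $c'$ is a posterior draw. Apply Jensen's inequality to $\sum_{m\ge3}L_m$. For every measurable set $\mathcal A$,
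\[
\PP(c'\in\mathcal A\mid Y,c_1)\ \ge\ \E\Big[\frac{(M-1)\,L_2\,\mathbf 1\{c_2\in\mathcal A\}}{L_1+L_2+M-2}\ \Big|\ Y,c_1\Big].
\]
Thus the law of $(Y,c_1,c')$ dominates the product-model law of $(Y,C,C')$ multiplied by
\[
\frac{M-1}{M-2+L(C,Y)+L(C',Y)} .
\]
Since $\mathcal I(\tau_j)<R$, this factor tends to $1$ in probability under the product model. The two laws are therefore at total variation distance $o(1)$.

\emph{Combining the two.} After its codeword is subtracted, a frozen run is a $\nu^{\otimes k}$-chain. So, up to $o(1)$ in total variation, the pair $(G_\infty,G'_\infty)$ comes from $k$ independent copies of the one-block experiment. By the law of large numbers, $G_\infty\cdot G'_\infty/(kn\eta^2)\to\Gamma(\varrho)$ in probability. This variable is bounded in $L^2$, because each endpoint has the data law. It therefore converges in $L^1$, and so does its conditional expectation given the codebook.
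\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
The payload coordinates of $\mu$ have mean zero and total variance $kn\eta^2$. Write the total variance of the masked key coordinates as $\alpha\,kn\eta^2$. With probability tending to one as $k\to\infty$, we have $\alpha\le2b(A^2+a^2)/(n\eta^2)$.

By (\ref{eq:chain}) and the Markov property, $\Var f_\varrho\le\Var\E[X_\infty\mid U_j]$, with equality when $j=0$. Hence
\[
1-D(f_r)\ge\frac{\Gamma_k(r)}{1+\alpha},
\qquad
1-D(f_{r'})\le\Gamma_k(r')+\alpha\quad(r'\in\mathcal R).
\]
Recall that $n\eta^2\to\infty$, and note that $r/(2-r)<r$ strictly. Choose $n$ large using Lemma~\ref{lem:block}, and then $k$ large using Lemma~\ref{lem:code}. As $\mathcal R$ is finite, some codebook satisfies all the stated inequalities at once.
\end{proof}

\section{Convergence to the Solution Function}
\label{app:ode}

We prove Corollary~\ref{cor:ode}. In the variables $(y,\tau)$, the velocity ODE is $dy/d\tau=m(y,\tau)$, where $m(y,\tau)=\E[X\mid Y_\tau=y]$. For bounded data, $m$ is smooth and bounded, and its $y$-derivative is bounded on bounded time intervals. Its flow $\Psi_{\tau,K}$ from time $\tau$ to time $K$ carries the law of $Y_\tau$ to that of $Y_K$ \citep{lipman,liu}. It also satisfies $\partial_\tau\Psi_{\tau,K}+(\nabla\Psi_{\tau,K})\,m=0$.

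The $K$-derivative of $\Psi_{0,K}(Z)/K$ has the law of $-\E[Z\mid Y_K]/K^2$, so its norm is at most $\sqrt d/K^2$. The endpoint $f^*=\lim_{K\to\infty}\Psi_{0,K}(Z)/K$ therefore exists, has law $\mu$, and lies within $\sqrt d/K$ of $\Psi_{0,K}(Z)/K$.

Fix $K\ge1$, and put $\xi_u=\Psi_{e^u,K}(Y_{e^u})/K$ for $u\le\log K$. Then $Q_u\xi_u=0$ and
\[
\dot\xi_u=e^u\,(\nabla\Psi_{e^u,K})\,(X-m)/K .
\]
So $P_u\dot\xi_u=0$ and $\|\dot\xi_u\|=O_K(e^u)$. For the solution $\phi$ of (\ref{eq:back}), this gives
\[
\frac d{du}\langle\xi_u,\phi_u\rangle=\langle\dot\xi_u,Q_u\phi_u\rangle .
\]
Since $\JJ(\phi)\le h\sigma^2/2$, the integral of the right side over $u\le\log K$ is $O_K(\sqrt h)$. At $u=\log K$, both $\xi_u$ and $\phi_u$ are within $2\sqrt d/K$ of $X$, by (\ref{eq:tail}). Hence
\[
\langle f^*,\hat f_h\rangle\ge\|X\|^2-O(1/K)-O_K(\sqrt h).
\]
Because $\|\hat f_h\|\le\|X\|=\|f^*\|$, letting $h\to0$ and then $K\to\infty$ proves that $\hat f_h\to f^*$. Letting $h'\to0$ in (\ref{eq:main}) gives $\|\hat f_h-f^*\|^2\le2\sigma^2D(\hat f_h)$. \qed

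\end{document}
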